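\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Hd}{\mathcal H^1}
\newcommand{\one}{\mathbf 1}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm d}

\title{\bf A Sharp Domain Criterion for $H^1$ Optimal Controls\\
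with Total-Variation Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bounded planar Lipschitz domains on which a semilinear
elliptic control problem with total-variation and $L^2$ costs has an optimal
control in $H^1$ for all data. This holds if and only if $\log|DP|$ is
locally integrable, where $P$ is the nearest-point projection onto the
boundary. It suffices that the concave part of the boundary curvature belong
to $L\log L$, and on concave arcs this is also necessary. The criterion fails
on every nonconvex polygon and on some $C^{1,\gamma}$ domains for each
$\gamma<1$. When it fails, there are data for which trust-region iterates in
the $H^1$ metric meet every stationarity tolerance and diverge in norm. The
loss of regularity is borderline: on every Lipschitz domain, the optimal
controls of the relaxed problem have gradients in weak $L^2$. These results
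follow from a characterization, for each $q\ge2$, of the domains on which
total-variation denoising maps smooth data into $W^{1,q}$.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. For a target
$u_d\in L^2(\Omega)$ and weights $\alpha,\beta>0$, we study
\begin{equation}\label{eq:problem}
 \min_{z\in H^1(\Omega)}F(z)\defeq
 \frac12\norm{u(z)-u_d}_{L^2}^2+\frac\alpha2\norm z_{L^2}^2
 +\beta\int_\Omega|\nabla z|,
\end{equation}
where the state $u(z)\in H_0^1(\Omega)$ solves $-\Delta u+u^3=z$.
Antil \cite{Antil} treats this problem by a trust-region method in the $H^1$
metric, in which proximal steps can be certified by computable duality gaps.
The convergence theory of that method applies on every Lipschitz domain.
The objective, however, is not coercive in $H^1$, and a solution of
\eqref{eq:problem} is obtained in \cite{Antil} only for convex $\Omega$.
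We ask on which domains the space used by the method contains a solution.

The answer depends on the nearest-point projection
$P:\Omega\to\partial\Omega$. This map is differentiable almost everywhere,
and its derivative has rank at most one. Write $J\defeq|DP|$. We prove that
\eqref{eq:problem} has a solution for all $u_d$, $\alpha$, and $\beta$ if and
only if
\begin{equation}\label{eq:criterion}
 \log J\in L^1_{\rm loc}(\Omega).
\end{equation}
On a convex domain $J\ge1$, whereas $J$ vanishes on a sector at a reentrant
corner. On a concave boundary arc, \eqref{eq:criterion} requires curvature in
the Zygmund class $L\log L$.

The following heuristic explains the logarithm. Level curves of an optimal
control leave the boundary along normals. Where the boundary is concave with
large curvature $k$, these normals spread rapidly, and the gradient at
distance $s$ can have size $k/(1+ks)$. With the area element $(1+ks)\dd s$,
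its square integrates to about $k\log k$ per unit boundary length. The proof
must show that a rough boundary produces no worse behavior, and that smooth
data can produce this behavior.

Semilinear control with $\BV$ costs is analyzed by Casas and Kunisch
\cite{CasasKunisch}. As in \cite{Antil}, we freeze the adjoint and regard a
stationary control as the solution of a total-variation denoising problem.
For that problem, Caselles, Chambolle, and Novaga \cite{CCN} and Mercier
\cite{Mercier} prove continuity estimates in the interior and on convex
domains. Porretta \cite{Porretta} proves global Lipschitz bounds on smooth
domains and Sobolev bounds on convex domains. {\L}asica and Rybka
\cite{LasicaRybka} and Bouchut, Carstensen, and Ern \cite{BCE} show that
$W^{1,q}$ and $H^1$ regularity, respectively, pass from the datum to the
minimizer on convex domains. These global results assume convexity or
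smoothness. We know of no earlier necessary and sufficient condition on the
domain, and of no global Sobolev estimate on arbitrary Lipschitz domains.

Several ideas below have precedents. The comparison of neighboring level
curves is the method of \cite{CCN}. Reentrant corners are known to cause
discontinuities of capillary surfaces \cite{Korevaar,LancasterSiegel}. Normal
bundles and generalized curvatures of arbitrary closed sets are developed by
Hug, Last, and Weil \cite{HLW}. Calibrations and second-variation arguments
for free endpoints are classical.

We first show that level curves reach a Lipschitz boundary only at points
touched by an interior disc of fixed radius. Comparing nearby levels then
gives a pointwise gradient bound in terms of $J$, and a weak $L^2$ bound on
every domain. For the converse, we construct a one-parameter family of smooth
data whose level curves have prescribed ends, and we average over the
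parameter. Theorem~\ref{thm:criterion} gives the resulting $W^{1,q}$ criterion
for denoising. Theorem~\ref{thm:control} applies it to \eqref{eq:problem} and
to the iterates of the trust-region method.

\paragraph{Scope.}
All results are two-dimensional. The denoising data include all Lipschitz
functions and all adjoints of \eqref{eq:problem}, but not all of
$H^1(\Omega)$. When \eqref{eq:criterion} fails, we prove nonexistence for
some targets; other targets, such as $u_d=0$, still admit solutions.

\section{Problem setting}
\label{sec:setting}
Let $d$ denote the distance to $\partial\Omega$. For $g\in L^\infty(\Omega)$,
let $v_g$ be the unique minimizer of
\[
 |Dv|(\Omega)+\tfrac12\norm{v-g}_{L^2}^2,
 \qquad v\in\BV(\Omega)\subset L^2(\Omega).
\]
Truncation gives $\norm{v_g}_{L^\infty}\le\norm g_{L^\infty}$.

\begin{assumption}[Admissible data]\label{ass:data}
We have $g=g_1+g_2$ in $\Omega$, where $g_1\in H^2(\R^2)$ and $g_2$ is
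bounded and locally Lipschitz, with $|\nabla g_2|\le Cd^{\gamma-1}$ for some
$0<\gamma\le1$.
\end{assumption}

In any Cartesian coordinates, the function
$m_1(x)\defeq\norm{\partial_yg_1(x,\cdot)}_{L^\infty}$ satisfies
$\norm{m_1}_{L^2(\R)}\le C\norm{g_1}_{H^2}$, by the one-dimensional Sobolev
inequality. On almost every vertical segment in $\Omega\cap\{d\ge r\}$,
\begin{equation}\label{eq:vertical}
 |g(x,y)-g(x,\tilde y)|\le\bigl(m_1(x)+Cr^{\gamma-1}\bigr)|y-\tilde y|.
\end{equation}

We use two properties of Lipschitz domains, with fixed constants $r_0>0$,
$0<\vartheta<\pi/2$, and $K\ge1$. Every boundary point is the vertex of a
closed sector in $\R^2\setminus\Omega$ with radius $r_0$ and half-angle
$\vartheta$. Two boundary points at distance $r\le r_0$ are joined by an arc
of $\partial\Omega$ of length at most $Kr$, which we call a \emph{short arc}.

Every nearest boundary point of $X\in\Omega$ is a subgradient at $X$ of the
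convex function
$\frac12(|X|^2-d(X)^2)=\max_{p\in\partial\Omega}(X\cdot p-\frac12|p|^2)$.
The subdifferential of a finite convex function is single-valued and
differentiable almost everywhere \cite{Mignot}. Thus, for almost every $X$,
there is a symmetric positive semidefinite matrix $DP(X)$ such that
\begin{equation}\label{eq:DP}
 \tilde p=P(X)+DP(X)(\tilde X-X)+o(|\tilde X-X|)
\end{equation}
for all nearest points $\tilde p$ of $\tilde X$. At such $X$, the distance is
differentiable and $P$ is constant on the segment from $X$ to $P(X)$. Hence
$DP(X)=J(X)\,n^\perp\otimes n^\perp$, where $n=\nabla d(X)$. We set $J=0$ at
all other points. Convexity gives $J\in L^1_{\rm loc}(\Omega)$.

For $\rho>0$, define the compact set of \emph{normal pairs}
\[
 N_\rho\defeq\{e=(p,n)\in\partial\Omega\times S^1:
 B(p+\rho n,\rho)\subset\Omega\}.
\]
Each of them satisfies
\begin{equation}\label{eq:disc}
 (\tilde p-p)\cdot n\le\frac{|\tilde p-p|^2}{2\rho}
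 \qquad(\tilde p\in\partial\Omega).
\end{equation}
We write $\delta e=\tilde e-e$, $\delta p=\tilde p-p$, and similarly for other
differences. Positive constants $c,C$ may change from line to line.

\begin{lemma}[Normal pairs]\label{lem:pairs}
For $e,\tilde e\in N_\rho$,
\begin{equation}\label{eq:monotone}
 \delta p\cdot\delta n\ge-|\delta p|^2/\rho,
 \qquad|\delta p\cdot n|\le C|\delta p||\delta e|.
\end{equation}
The map $(e,s)\mapsto p+sn$ is bi-Lipschitz on
$N_\rho\times[\rho/4,\rho/2]$. The set $N_\rho$ has finite length, and
\[
 a(e)\defeq\lim_{N_\rho\ni\tilde e\to e}\frac{|\delta p|}{|\delta e|}
\]
exists for $\Hd$-almost every $e\in N_\rho$.
\end{lemma}
\begin{proof}
Applying \eqref{eq:disc} to both pairs gives \eqref{eq:monotone}. For
$X=p+sn$ with $s\le\rho/2$ fixed, it follows that
$\delta X\cdot\delta p\ge|\delta p|^2/2$. Thus $|\delta p|\le2|\delta X|$ and
$s|\delta n|\le3|\delta X|$. Since $s=d(X)$ is also Lipschitz in $X$, the
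bi-Lipschitz property follows.

Now take $s=\rho/2$. By \eqref{eq:monotone} and
$\delta n\cdot n=-|\delta n|^2/2$, we have $|\delta X\cdot n|\le C|\delta X|^2$.
Hence $e\mapsto X\cdot n_0^\perp$ is bi-Lipschitz near any
$(p_0,n_0)\in N_\rho$. Locally, $N_\rho$ is therefore a bi-Lipschitz image of
a compact subset of $\R$, and Rademacher's theorem gives the limit.
\end{proof}

Up to null sets, $a$ does not depend on $\rho$. For $2\le q<\infty$ and
$r\ge0$, set
\[
 \Phi_q(r)\defeq\int_0^1(r+s)^{1-q}\dd s\in(0,\infty].
\]
Since $\Phi_2(r)=\log(1+1/r)$, local integrability of $\Phi_2(J)$ is
\eqref{eq:criterion}. For $q>2$, local integrability of $\Phi_q(J)$ is that of
$J^{2-q}$.

\begin{lemma}[From normal pairs to the projection]\label{lem:aJ}
If $\int_{N_\rho}\Phi_q(a)\dd\Hd<\infty$ for every $\rho>0$, then
$\Phi_q(J)\in L^1_{\rm loc}(\Omega)$.
\end{lemma}
\begin{proof}
Let $D\subset\Omega$ be compact and let $\rho<\min_Dd$. Every $X$ near $D$ has
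the form $p+d(X)n$ with $e(X)=(p,n)\in N_\rho$. For Borel sets
$S\subset N_\rho$,
\begin{equation}\label{eq:sweep}
 \bigl|\{p+sn:(p,n)\in S,\ 0\le s\le\diam\Omega\}\bigr|\le C\Hd(S).
\end{equation}
Thus, for almost every $X\in D$, \eqref{eq:DP} holds and $a(e(X))$ exists.
For $\tilde X=X+\epsilon n^\perp$ with $\epsilon\downarrow0$, we have
$\delta d=o(\epsilon)$, hence $\epsilon\le C|\delta e|$. Also $\delta e\to0$
and $|\delta p|=J(X)\epsilon+o(\epsilon)$. Therefore
\begin{equation}\label{eq:aJ}
 a(e(X))\le CJ(X)\qquad\text{for almost every }X\in D.
\end{equation}
The function $\Phi_q$ decreases, and $\Phi_q(r/C)\le C^{q-1}\Phi_q(r)$ for
$C\ge1$. Equations \eqref{eq:sweep} and \eqref{eq:aJ} now give
$\int_D\Phi_q(J)\le C\int_{N_\rho}\Phi_q(a)\dd\Hd$.
\end{proof}

\section{Level curves at the boundary}
\label{sec:levels}
Let $g$ satisfy Assumption~\ref{ass:data} and write $v=v_g$. The constants in
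this section depend only on $\Omega$ and on the bounds in that assumption.
For every $t$, the set $E_t\defeq\{v>t\}$ minimizes
\begin{equation}\label{eq:levelproblem}
 \mathcal F_t(E)\defeq\Per(E)+\int_E(t-g),\qquad E\subset\Omega,
\end{equation}
where $\Per$ is the perimeter relative to $\Omega$; see \cite{CCN}. With
$\Lambda\defeq1+2\norm g_{L^\infty}$, each $E=E_t$ is therefore
\emph{$\Lambda$-minimal}:
\[
 \Per(E)\le\Per(E')+\Lambda|E\triangle E'|\qquad(E'\subset\Omega).
\]
In particular, $\Per(E)\le\Lambda|\Omega|$.

We represent sets by their points of density one. The following facts hold
for sets that are $\Lambda$-minimal under compactly supported perturbations
in an open set $U\subset\R^2$ \cite[Chapters~21, 26, and~28]{Maggi}.
\begin{enumerate}
\item[(R1)] The set $\Sigma=U\cap\partial E$ is an embedded one-dimensional
$C^{1,1}$ manifold with curvature at most $\Lambda$, and $E$ lies locally on
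one side of it.
\item[(R2)] Every sequence $E_j$ of such sets has a subsequence converging in
$L^1_{\rm loc}(U)$ to such a set $E$. Along a convergent sequence, all limit
points of $\Sigma_j$ in $U$ lie on $\Sigma$. In a fixed neighborhood of each
point of $\Sigma$, the sets $E_j$ are eventually subgraphs, and the graphs
converge to $\Sigma$ in $C^1$.
\end{enumerate}
Write $\Sigma_t=\Omega\cap\partial E_t$. Where $E_t$ lies below a graph
$y=h(x)$, the Euler equation is
\begin{equation}\label{eq:euler}
 \bigl(h'/\sqrt{1+h'^2}\bigr)'=t-g(x,h).
\end{equation}

For a $\Lambda$-minimal set in $\Omega$, each component of $\Sigma$ has finite
length and bounded curvature. It is thus a closed curve or an arc with two
\emph{ends}. An end is described by a pair $e=(p,n)$, where
$p\in\partial\Omega$ is the endpoint and $n$ is the limiting unit tangent
pointing into the arc. Let $l(X)$ be the arclength from $X\in\Sigma$ to the
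nearer end of its component, with $l=\infty$ on closed curves.

We use the following competitor. Let $A$ be a subarc or an arc component of
$\Sigma$, and let $B$ be a Lipschitz path in $\R^2$ with the same endpoints.
The winding number $\omega$ of the resulting closed path is an integer-valued
$\BV$ function whose derivative is the rotated tangent measure of the path.
Orient the path so that the contribution of $A$ cancels $D\one_E$ on $A$, and
set $E'\defeq\Omega\cap\{\one_E+\omega\ge1\}$. The coarea formula gives
\begin{equation}\label{eq:exchange}
 \Per(E')\le\Per(E)-\len A+\len_\Omega B,
 \qquad E\triangle E'\subset\{\omega\ne0\},
\end{equation}
where $\len_\Omega B$ is the length traveled inside $\Omega$.

\begin{lemma}[Length and transversality]\label{lem:transversal}
There are $\ell_0,c_0>0$ such that, for every $\Lambda$-minimal set, each
component of $\Sigma$ has length at least $2\ell_0$, and
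\begin{equation}\label{eq:transversal}
 d(X)\ge c_0\min\{l(X),\ell_0\}\qquad(X\in\Sigma).
\end{equation}
Consequently, $\Sigma$ has at most $C$ components, and
$\Hd(\Sigma\cap\{d<r\})\le Cr$ for all $r>0$.
\end{lemma}
\begin{proof}
A closed component has length at least $2\pi/\Lambda$. For an arc of length
$r\le r_0$, take as $B$ the short arc between its endpoints. Then
\eqref{eq:exchange} gives $r\le\Lambda\pi K^2r^2$. This proves the length
bound.

Let $r=\min\{l(X),\ell_0\}$ with $\ell_0\le r_0$. We may assume $d(X)\le r$.
Parametrize the component by arclength $X(s)$ with $X(0)=X$, and let $p$ be a
nearest boundary point. The exterior sector at $p$ contains a unit direction
$\xi$ with $|\xi\cdot X'(0)|\ge\sin\vartheta$. Reversing the parametrization if
necessary, we make the scalar product positive. The point
$p_1=p+r(\xi\cdot X'(0))\xi$ satisfies
\[
 |X(r)-p_1|\le d(X)+r\cos\vartheta+\Lambda r^2.
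\]
Apply \eqref{eq:exchange} to $A=X([0,r])$ and the polygon $B$ through
$X,p,p_1,X(r)$. Its middle segment lies outside $\Omega$, and the closed path
stays within distance $2r$ of $X$. Hence
\[
 r\le2d(X)+r\cos\vartheta+(1+4\pi)\Lambda r^2.
\]
For small $\ell_0$, this is \eqref{eq:transversal} with
$c_0=(1-\cos\vartheta)/4$. The last assertions follow from the perimeter bound.
\end{proof}

\begin{lemma}[Convergence up to the boundary]\label{lem:convergence}
Let $\Lambda$-minimal sets $E_j$ converge to $E$ in $L^1(\Omega)$. For large
$j$, the components of $\Sigma_j$ correspond bijectively to those of $\Sigma$.
They converge in $C^1$, including their ends, with $E_j$ and $E$ on
corresponding sides.
\end{lemma}
\begin{proof}
The limit is $\Lambda$-minimal by lower semicontinuity. Remove pieces of small
length $\epsilon$ at all ends of $\Sigma$. By (R2), near each remaining compact
curve, $\Sigma_j$ is a single normal graph converging in $C^1$. By
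\eqref{eq:transversal}, the continuation of such an arc reaches
$\partial\Omega$ within length $C\epsilon$ on either side. Its tangent turns by
at most $C\Lambda\epsilon$ along the way. There are no further components for
large $j$: each component contains a point with $d\ge c_0\ell_0$, and such
points accumulate only on $\Sigma\cap\{d\ge c_0\ell_0\}$. Let
$\epsilon\downarrow0$.
\end{proof}

At an end $(p,n)$ of $\Sigma_t$, we use Cartesian coordinates with $p=0$,
$n=(1,0)$, and $E_t$ below the arc. The orientation of this frame is called
the \emph{sign} of the end.

\begin{proposition}[Sector and interior disc at an end]\label{prop:end}
There are $\kappa,\ell,\rho_0\in(0,\frac12)$ such that every end $e$ of every
$\Sigma_t$ has the following properties.
\begin{enumerate}
\item[(i)] The sector $\mathcal C=\{0<x\le\ell,\ |y|\le\kappa x\}$ lies in
$\Omega$. In $\mathcal C$, the set $E_t$ is the subgraph of a function $h$ with
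$h(0)=0$ and $|h'(x)|\le2\Lambda x\le\kappa/8$. Moreover, $g(x,\cdot)$ has a
Lipschitz constant $m(x)$ in $\mathcal C$, with $\int_0^\ell m\le1/8$.
\item[(ii)] The pair $e$ belongs to $N_{4\rho_0}$.
\end{enumerate}
\end{proposition}
\begin{proof}
There is $c_1\in(0,\frac12)$ such that points $X,Y\in\Sigma_t$ with
$|X-Y|\le c_1d(X)$ are joined in $\Sigma_t$ by an arc of length at most
$2|X-Y|$. Otherwise, rescale the discs $B(X,d(X))$ of a sequence of
counterexamples to the unit disc. By (R2), a subsequence of the boundaries
consists of single graphs of slope at most one in a fixed neighborhood of the
origin, a contradiction.

Set $\kappa=c_0c_1/4$. For small $\ell$, the arc starts as a graph $h$ over
$[0,2\ell]$ with the stated slope bound, and $d(x,h(x))\ge c_0x$. A point
$(x,y)\in\mathcal C$ lies within $2\kappa x\le c_1d(x,h(x))$ of $(x,h(x))$.
It therefore lies in $\Omega$, and $d(x,y)\ge c_0x/2$. If it belongs to
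$\Sigma_t$, it is joined to $(x,h(x))$ by an arc of length at most $4\kappa x$,
so it lies on the graph. Finally, \eqref{eq:vertical} gives
$\int_0^\ell m\le C(\ell^{1/2}+\ell^\gamma)$. This proves (i) for small $\ell$.

For (ii), let $\tilde p=(\tilde x,\tilde y)\in\partial\Omega$ have
$\tilde x>0$ and small norm $\eta$. We claim that $\tilde x\le C\eta^2$.
Let $\zeta$ equal $\tilde y-h(\tilde x)$ on $[0,\ell/2]$ and pass linearly to
zero at $\ell$. Thus $|\zeta|\le2\eta$ and $|\zeta'|\le C\eta$. In
\eqref{eq:exchange}, let $A$ be the graph of $h$ over $(0,\ell]$. Let $B$ be
the short arc from $p$ to $\tilde p$, followed by the graph of $h+\zeta$ over
$[\tilde x,\ell]$.

Put $x_1=(K+4/\kappa)\eta<\ell/2$. For $x>x_1$, both graphs lie in
$\mathcal C$, and $E'$ is obtained by replacing one subgraph with the other.
The rest of $E_t\triangle E'$ has area $O(\eta^2)$. Over $[\tilde x,x_1]$ the
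graphs have equal length, and a length of at least $\tilde x$ is saved over
$[0,\tilde x]$. With $w=h'/\sqrt{1+h'^2}$, Taylor's formula and (i) give
\[
 0\le\mathcal F_t(E')-\mathcal F_t(E_t)
 \le-\tilde x+\int_{x_1}^\ell\bigl[w\zeta'+(t-g(x,h))\zeta\bigr]\dd x+C\eta^2.
\]
By \eqref{eq:euler}, the integral equals $-w(x_1)\zeta(x_1)=O(\eta^2)$. This
proves the claim. For small $\rho_0$, the disc $B(p+4\rho_0n,4\rho_0)$ therefore
contains no boundary point. It meets $\mathcal C$, so it lies in $\Omega$.
\end{proof}

\section{Gradient bounds}
\label{sec:gradient}
We retain the notation of Section~\ref{sec:levels}; constants may now depend
on $g$. Suppose that $E_t$ and $E_{\tilde t}$ lie locally below graphs $h$ and
$\tilde h$ of slope at most $1/2$, and that the graph of the lower level lies
above the other. Subtracting the Euler equations shows that
$\psi=|\tilde h-h|$ solves
\begin{equation}\label{eq:gap}
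 (b\psi')'=V\psi-\theta,\qquad\tfrac12\le b\le1,\qquad\theta=|\delta t|,
\end{equation}
where $V$ is, up to sign, a vertical difference quotient of $g$.

\begin{lemma}[One-dimensional comparison]\label{lem:ode}
Let $0\le\psi\in C^1[0,r]$ solve \eqref{eq:gap}, with $r\int_0^r|V|\le1/8$.
Then, with absolute constants,
\[
 \psi(x)\ge c\Bigl(1-\frac xr\Bigr)\bigl(\psi(0)+\theta rx\bigr),
 \qquad\theta r^2\le C\bigl(\psi(0)+r|\psi'(0)|\bigr).
\]
\end{lemma}
\begin{proof}
The integral operator in $\phi(x)=1+\int_0^xb(s)^{-1}\int_0^sV\phi\dd s'\dd s$
has norm at most $1/4$ on $C[0,r]$. Hence this equation has a solution with
$|\phi-1|\le1/3$. Regard $w=\psi/\phi$ as a function of
$\xi=\int_0^x(b\phi^2)^{-1}\in[0,R]$. Then
$w_{\xi\xi}=-\theta b\phi^3\le-\theta/8$. Since $w(R)\ge0$,
\[
 w(\xi)\ge\Bigl(1-\frac\xi R\Bigr)w(0)+\frac\theta{16}\xi(R-\xi),
 \qquad\frac{\theta R^2}{16}\le w(0)+Rw_\xi(0).
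\]
Here $w(0)=\psi(0)$ and $|w_\xi(0)|\le|\psi'(0)|$. The quantities $\xi$ and
$R-\xi$ are comparable to $x$ and $r-x$.
\end{proof}

\begin{lemma}[Interior bound]\label{lem:interior}
The function $v$ is locally Lipschitz in $\Omega$, and $v=t$ on $\Sigma_t$.
\end{lemma}
\begin{proof}
Let $D\subset\Omega$ be a closed disc. We claim that
$|\delta t|\le C|\delta X|$ for $X\in\Sigma_t\cap D$ and
$\tilde X\in\Sigma_{\tilde t}\cap D$. Otherwise, $|\delta X|/|\delta t|\to0$
along a sequence. The levels are bounded, so a subsequence of the two points
has a common limit. By (R2), we may assume that the two level sets converge to
nested sets whose boundaries pass through this limit. These sets have the same
normal there. The approximating sets are therefore subgraphs of small slope
in a fixed rectangle. If it is small enough, \eqref{eq:vertical} and
Lemma~\ref{lem:ode} give $\psi\ge c|\delta t|$ on its middle third, a
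contradiction.

If $X,Y\in D$ are Lebesgue points with $v(X)<t<\tilde t<v(Y)$, the segment
between them meets both $\Sigma_t$ and $\Sigma_{\tilde t}$. Thus
$\tilde t-t\le C|X-Y|$, and $v$ is Lipschitz on $D$. Continuity gives $v=t$ on
$\Sigma_t$.
\end{proof}

\begin{lemma}[Comparison of two ends]\label{lem:twoends}
Let $e$ and $\tilde e$ be ends of $\Sigma_t$ and $\Sigma_{\tilde t}$ with the
same sign. Then
\begin{equation}\label{eq:levellip}
 |\delta t|\le C|\delta e|.
\end{equation}
If $|\delta e|$ is small, the second arc starts as a graph $\tilde h$ in the
coordinates of $e$, and
\begin{equation}\label{eq:spacing}
 |\tilde h(x)-h(x)|\ge c\bigl(|\delta p|+x|\delta t|\bigr)
 \qquad(8|\delta p|/\kappa\le x\le\ell/2).
\end{equation}
\end{lemma}
\begin{proof}
Since the levels are bounded, we may assume that $|\delta e|$ is small. Write
$\tilde p=(\tilde x,\tilde y)$. The second arc starts as a graph over
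$[\tilde x,\ell]$, with
$|\tilde h'(x)|\le2|\delta n|+2\Lambda(x-\tilde x)\le\kappa/2$. It lies in
$\mathcal C$ for $x>x_1\defeq4|\delta p|/\kappa$. By
Proposition~\ref{prop:end}(i) and nestedness of the level sets,
$\psi=|\tilde h-h|$ solves \eqref{eq:gap} on $[x_1,\ell]$, with $|V|\le m$.

Proposition~\ref{prop:end}(ii) and \eqref{eq:monotone} give
$|\tilde x|\le C|\delta p||\delta e|$. The slope bounds give
$|\tilde h(x_1)-\tilde y|+|h(x_1)|\le C|\delta p||\delta e|$. Hence
\[
 \tfrac12|\delta p|\le\psi(x_1)\le2|\delta p|,
 \qquad|\psi'(x_1)|\le C|\delta e|.
\]
Both assertions follow from Lemma~\ref{lem:ode} on $[x_1,\ell]$.
\end{proof}

\begin{theorem}[Gradient bounds on Lipschitz domains]\label{thm:gradient}
Under Assumption~\ref{ass:data}, the minimizer $v=v_g$ satisfies
\begin{equation}\label{eq:weak}
 |\nabla v|\le C/d\quad\text{a.e.},\qquad
 |\{|\nabla v|>M\}|\le CM^{-2}\quad(M>0).
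\end{equation}
In particular, $v\in W^{1,q}(\Omega)$ for $1\le q<2$. For $2\le q<\infty$,
\begin{equation}\label{eq:upper}
 \int_\Omega|\nabla v|^q
 \le C+C\int_{\Omega\cap\{\rho_0\le d\le2\rho_0\}}\Phi_q(J).
\end{equation}
\end{theorem}
\begin{proof}
Fix an end $e=(p,n)$ of $\Sigma_t$ and $s\in[\rho_0,2\rho_0]$. We first prove
that
\begin{equation}\label{eq:pointwise}
 |\nabla v(x,h(x))|\le\frac{C}{x+J(p+sn)}\qquad(0<x\le\ell/2)
\end{equation}
wherever $v$ is differentiable. Let $\tilde t\downarrow t$. Then
$E_{\tilde t}\to E_t$ in $L^1$, and Lemma~\ref{lem:convergence} provides ends
$\tilde e\to e$ of the same sign. Set $X=p+sn$ and $\tilde X=\tilde p+s\tilde n$.
Lemma~\ref{lem:pairs} and \eqref{eq:levellip} give
$|\delta t|\le C|\delta X|$. If $J(X)>0$, then $d(\tilde X)=d(X)$ implies
$\delta X\cdot n=o(|\delta X|)$, and \eqref{eq:DP} gives
$|\delta p|=(J(X)+o(1))|\delta X|$. In all cases,
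$\liminf|\delta p|/|\delta t|\ge cJ(X)$. On the other hand,
\[
 |\delta t|=\bigl(|\partial_yv(x,h(x))|+o(1)\bigr)|\tilde h(x)-h(x)|,
\]
and $|\nabla v|\le2|\partial_yv|$ on the graph because $v$ is constant there.
Thus \eqref{eq:spacing} proves \eqref{eq:pointwise}.

The remaining points of $\Sigma_t$ lie in a fixed compact subset of $\Omega$,
where Lemma~\ref{lem:interior} bounds the gradient. The coarea formula
\begin{equation}\label{eq:coarea}
 \int_\Omega\varphi|\nabla v|=\int_\R\int_{\Sigma_t}\varphi\dd\Hd\dd t
 \qquad(\varphi\ge0\text{ Borel})
\end{equation}
shows that $v$ is differentiable almost everywhere on almost every
$\Sigma_t$. Together with \eqref{eq:pointwise}, it also gives
$|\nabla v|\le C/d$ almost everywhere. By Lemma~\ref{lem:transversal},
\[
 M\,|\{|\nabla v|>M\}|\le\int_\R\Hd(\Sigma_t\cap\{d<C/M\})\dd t\le C/M.
\]
This proves \eqref{eq:weak}.

Next take $\varphi=|\nabla v|^{q-1}$ in \eqref{eq:coarea}, use
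\eqref{eq:pointwise}, and average over $s$:
\[
 \int_\Omega|\nabla v|^q\le C+C\int_\R\int_{\rho_0}^{2\rho_0}
 \sum_{\text{ends of }\Sigma_t}\Phi_q\bigl(J(p+sn)\bigr)\dd s\dd t.
\]
Distinct ends of one level have distinct pairs, by
Proposition~\ref{prop:end}(i). For ends of either fixed sign,
Lemma~\ref{lem:pairs} and \eqref{eq:levellip} show that
$\Theta^\pm(p+sn)\defeq(t,s)$ is well defined and Lipschitz. Extend these two
maps to Lipschitz maps on $\R^2$. Their Jacobians are bounded, so the area
formula bounds the double integral by the last term in \eqref{eq:upper}.
\end{proof}

\section{A criterion for Sobolev regularity}
\label{sec:criterion}
We now show that the geometric term in \eqref{eq:upper} is the exact
obstruction.

\begin{theorem}[Characterization of the domains]\label{thm:criterion}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain and let $2\le q<\infty$.
The following are equivalent.
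\begin{enumerate}
\item[(a)] $\Phi_q(J)\in L^1_{\rm loc}(\Omega)$.
\item[(b)] $v_g\in W^{1,q}(\Omega)$ for every $g$ satisfying
Assumption~\ref{ass:data}.
\item[(c)] $v_g\in W^{1,q}(\Omega)$ for every $g\in C_c^\infty(\Omega)$.
\item[(d)] $\int_{N_\rho}\Phi_q(a)\dd\Hd<\infty$ for every $\rho>0$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:aJ} and Theorem~\ref{thm:gradient} give
(d)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c). Suppose that (d) fails.
By compactness, there are $\rho>0$ and $e_0^*=(p_0^*,n_0^*)\in N_\rho$ with
\begin{equation}\label{eq:bad}
 \int_{S_0}\Phi_q(a)\dd\Hd=\infty
 \quad\text{for every neighborhood $S_0$ of $e_0^*$ in $N_\rho$}.
\end{equation}
We construct level curves that start at pairs near $e_0^*$. Each of them must
also end at a normal pair, and on a rough boundary those pairs may form a
Cantor set. For one datum, its gaps could exclude the part of $S_0$ responsible
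for \eqref{eq:bad}. We therefore use a family of data.

Choose a small closed disc in $\Omega$ whose nearest boundary points differ
from $p_0^*$ and lie on the same component of $\partial\Omega$ as $p_0^*$.
After decreasing $\rho$, the corresponding pairs form a compact subset of
$N_\rho$. It has positive length by \eqref{eq:sweep}. Hence it contains a pair
$e_1^*=(p_1^*,n_1^*)$ all of whose neighborhoods in $N_\rho$ have positive
length.

\subsection{A calibrated arc}
Join $p_0^*$ to $p_1^*$ inside $\Omega$ by a smooth simple arc $\Gamma$ that
has ends $e_0^*,e_1^*$ and is straight near them. Parametrize it by arclength
$x\in(0,L)$, with unit normal $\nu$ and $\nu'=-k\Gamma'$. Since its endpoints
lie on one boundary component, $\Gamma$ divides $\Omega$ into two parts. Let
$E_*$ be the part with outer normal $\nu$. After prolonging $\Gamma$ by
segments, the map $(x,y)\mapsto\Gamma(x)+y\nu(x)$ defines coordinates on a
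tube $(-r,L+r)\times(-r,r)$. We take $r|k|\le1/2$ and $17r^2\le\rho^2$.

\begin{lemma}[Smooth data with a prescribed level curve]\label{lem:calibration}
There is a nonnegative $V\in C_c^\infty(0,L)$ such that
\begin{equation}\label{eq:Q}
 Q(\zeta)\defeq\int_0^L\bigl(\zeta'^2+V\zeta^2\bigr)
 \ge\frac2\rho\bigl(\zeta(0)^2+\zeta(L)^2\bigr)\qquad(\zeta\in H^1(0,L)),
\end{equation}
and such that the following holds. For every $b\in C_c^\infty(0,L)$, there are
$g_\sigma\in C_c^\infty(\Omega)$, affine in $\sigma\in\R$, with
\begin{equation}\label{eq:G}
 g_\sigma=G_\sigma\defeq\frac{-k(x)-V(x)y+\sigma b(x)}{1-k(x)y}
 \qquad\text{for small }|y|,
\end{equation}
for which $E_*$ is the only minimizer of $\Per(E)-\int_Eg_0$.
\end{lemma}
\begin{proof}
Choose $0<\epsilon\le\rho/34$ with $2\rho\epsilon<r^2$ and $4\epsilon<L$, and
with $k=0$ outside $[2\epsilon,L-2\epsilon]$. For $x\le2\epsilon$, set
\[
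 \psi\defeq\Bigl(x-\frac{y^2}\rho-\frac{17xy^2}{\rho^2}\Bigr)_+,
 \qquad\mu_0\defeq(-\psi_y,\psi_x).
\]
This field is divergence free and equals $\nu$ on $\Gamma$. Its support lies in
$\{y^2\le\rho x\}$, which is contained in
$B(p_0^*+\rho n_0^*,\rho)\cup\{p_0^*\}$. Since $17x\le\rho$, we have there
\[
 |\mu_0|^2\le\Bigl(1-\frac{17y^2}{\rho^2}\Bigr)^2+\frac{16y^2}{\rho^2}
 \le1-\frac{y^2}{\rho^2}.
\]
Let $\mu_1$ be the mirror image of $\mu_0$ at the other end. Choose $r_1<r$ so
that $[\epsilon,L-\epsilon]\times[-r_1,r_1]$ lies in $\Omega$. Let
$\theta_0(x)\in[0,1]$ be smooth, equal to one for $x\le\epsilon$ and to zero for
$x\ge2\epsilon$, and let $\theta_1(x)=\theta_0(L-x)$. Define
\[
 \mu\defeq\theta_0\mu_0+\theta_1\mu_1
 +(1-\theta_0-\theta_1)(1-y^2/r_1^2)_+\,\nu,
\]
extended by zero to $\R^2$. Then $\mu$ vanishes almost everywhere outside
$\Omega$ and equals $\nu$ on $\Gamma$. For small $c$, it satisfies
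$|\mu|\le w\defeq1-c\dist(\cdot,\Gamma)^2$ in $\Omega$.

Let $\mathcal U$ be the open set of points $(x,y)$ of the tube such that
$0<x<L$ and the segment to $(x,0)$ lies in $\Omega$. In $\mathcal U$, we have
$E_*=\{y<0\}$. The distributional divergence $g_*$ of $\mu$ is bounded and has
compact support in $\mathcal U\cap\{\epsilon\le x\le L-\epsilon\}$. Since
$\psi_y=O(|y|)$ and $\operatorname{div}\nu=-k/(1-ky)$, it satisfies
$|g_*+k|\le C|y|$ in the tube. Integration by parts, with a strict
approximation of $\one_E$ by smooth functions, gives
\begin{equation}\label{eq:calibration}
 \int_Eg_*\le\int_\Omega w\dd|D\one_E|\le\Per(E).
\end{equation}
The divergence theorem gives equality for $E_*$. The two endpoints contribute
no flux because $\mu$ is bounded.

Let $V\ge0$ equal a constant $M\ge\epsilon^{-2}$ on $[\epsilon,L-\epsilon]$.
Averaging $\zeta(0)^2\le2\zeta(x)^2+2x\int_0^x\zeta'^2$ over
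$[\epsilon,2\epsilon]$ gives
$\zeta(0)^2\le4\epsilon\int_0^{2\epsilon}(\zeta'^2+V\zeta^2)$. Together with the
corresponding bound at $L$, this proves \eqref{eq:Q}.

Take $M$ so large that $y(G_0-g_*)\le0$ in the tube, with strict inequality
for $\epsilon<x<L-\epsilon$ and $y\ne0$. Choose
$\varphi\in C_c^\infty(\mathcal U;[0,1])$ equal to one near $\supp g_*$ and near
$\Gamma(\supp V\cup\supp b)$. Then $g_\sigma\defeq\varphi G_\sigma$ satisfies
\eqref{eq:G}. The function $g_0-g_*=\varphi(G_0-g_*)$ is nonnegative in $E_*$
and nonpositive in $\Omega\setminus E_*$, and it vanishes identically in
neither. Thus $E_*$ minimizes both $\Per(E)-\int_Eg_*$ and $-\int_E(g_0-g_*)$.
Any minimizer of their sum gives equality in \eqref{eq:calibration}, so
$\one_E$ is constant on each side of $\Gamma$. It also minimizes the second
term, which forces $E=E_*$.
\end{proof}

\subsection{Level curves with prescribed ends}
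For the datum $g_\sigma$ and a graph $y(x)$ near $\Gamma$, the functional
\eqref{eq:levelproblem} has the Lagrangian
\[
 \sqrt{(1-ky)^2+y'^2}+\Pi(x,y),\qquad
 \Pi\defeq t\Bigl(y-\frac{ky^2}2\Bigr)+ky+\frac{Vy^2}2-\sigma by.
\]
Near the ends, $\Pi=ty$ and the extremals are arcs of constant curvature $t$.
For $t=\sigma=0$, the Lagrangian equals $1+\frac12(y'^2+Vy^2)$ up to cubic
terms. Thus $y=0$ is an extremal, and the linearization of the Euler equation
in $(y,t,\sigma)$ is
\begin{equation}\label{eq:jacobi}
 \zeta''=V\zeta+\dot t-\dot\sigma b.
\end{equation}
Since $V\ge0$, its Dirichlet problem is uniquely solvable. By the implicit
function theorem, points $p_i\in\R^2$ near $p_i^*$ are joined, for small
$(t,\sigma)$, by a unique extremal that is $C^1$-close to $\Gamma$. This
extremal and its action $\mathcal A(p_0,p_1;t,\sigma)$ depend smoothly on all
arguments.

Let $\phi_0,\phi_1$ solve $\phi''=V\phi$ with boundary values $(1,0)$ and
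$(0,1)$. They are linearly independent and positive in $(0,L)$. Fix $b$ with
$\int\phi_0b=0$ and $\int\phi_1b=1$. A solution of \eqref{eq:jacobi} with zero
boundary values satisfies
\[
 -\zeta'(0)=\dot t\int_0^L\phi_0,\qquad
 \zeta'(L)=\dot t\int_0^L\phi_1-\dot\sigma.
\]
This linear map of $(\dot t,\dot\sigma)$ is invertible, so the implicit function
theorem also lets us prescribe the two directions. For
$e_i\in\R^2\times S^1$ near $e_i^*$, we obtain smooth functions $t(e_0,e_1)$ and
$\sigma(e_0,e_1)$, vanishing at $(e_0^*,e_1^*)$, and an extremal
$\Gamma(e_0,e_1)$ with these parameters and ends.

\begin{lemma}[Global minimality]\label{lem:minimality}
Let $e_i\in N_\rho$ be sufficiently close to $e_i^*$, and let $t=t(e_0,e_1)$
and $\sigma=\sigma(e_0,e_1)$. Then $\Gamma(e_0,e_1)$ is the level curve
$\Sigma_t$ of $v_{g_\sigma}$.
\end{lemma}
\begin{proof}
All limits refer to $(e_0,e_1)\to(e_0^*,e_1^*)$. At each end, the extremal stays
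in $B(p_i+\rho n_i,\rho)$ for a fixed length. Its remaining part is close to a
compact subarc of $\Gamma$. It therefore lies in $\Omega$ and divides $\Omega$
into two parts. Let $E$ be the part below it.

Let $\tilde E=\{v_{g_\sigma}>t\}$. By $\BV$ compactness and lower
semicontinuity, these sets have $L^1$ limit points, and each of them minimizes
$\Per(\cdot)-\int_{(\cdot)}g_0$. Thus $\tilde E\to E_*$ by
Lemma~\ref{lem:calibration}. The constants of Section~\ref{sec:levels} are
uniform for $|\sigma|\le1$. By Lemma~\ref{lem:convergence}, the boundary of
$\tilde E$ in $\Omega$ is a single arc that is $C^1$-close to $\Gamma$, with ends
$\tilde e_i\to e_i^*$. It is therefore the extremal from $\tilde p_0$ to
$\tilde p_1$ with parameters $(t,\sigma)$. Proposition~\ref{prop:end}(ii) and
\eqref{eq:monotone} give
\begin{equation}\label{eq:lateral}
 \delta p_i\cdot n_i^*=o(|\delta p_i|).
\end{equation}

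The two extremals and the short arcs from $p_i$ to $\tilde p_i$ form a closed
path. Suitably oriented, it has winding number $\one_{\tilde E}-\one_E$.
Indeed, the difference of these functions is constant on $\Omega$ and on each
component of $\R^2\setminus\overline\Omega$, and it vanishes somewhere in each
of these sets. Since $\partial_y\Pi=(t-g_\sigma)(1-ky)$, Green's formula gives
\[
 \mathcal F_t(\tilde E)-\mathcal F_t(E)
 =\mathcal A(\tilde p_0,\tilde p_1)-\mathcal A(p_0,p_1)
 +t\int_{p_0}^{\tilde p_0}y\dd x-t\int_{p_1}^{\tilde p_1}y\dd x,
\]
with integration along the short arcs. Write $p_i=(x_i,y_i)$ and
$\eta^2=|\delta p_0|^2+|\delta p_1|^2$. The integrals equal
$y_i\,\delta x_i+O(\eta^2)$. The first-variation formula is
\[
 \mathrm d\mathcal A=-n_0\cdot\mathrm dp_0-n_1\cdot\mathrm dp_1
 -ty_0\dd x_0+ty_1\dd x_1.
\]
At $(p_0^*,p_1^*;0,0)$, the Hessian of $\mathcal A$ in $(y_0,y_1)$ is the form
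$Q(y_0\phi_0+y_1\phi_1)$. Expand $\mathcal A$ at $(p_0,p_1)$ and use $t\to0$,
\eqref{eq:lateral}, \eqref{eq:Q}, and \eqref{eq:disc}. This gives
\[
 0\ge\mathcal F_t(\tilde E)-\mathcal F_t(E)
 \ge-\sum_{i=0}^1n_i\cdot\delta p_i+\Bigl(\frac1\rho-o(1)\Bigr)\eta^2
 \ge\Bigl(\frac1{2\rho}-o(1)\Bigr)\eta^2.
\]
Hence $\eta=0$, and the two extremals coincide.
\end{proof}

\begin{lemma}[Dependence on the ends]\label{lem:dependence}
For sufficiently small compact neighborhoods $S_i$ of $e_i^*$ in $N_\rho$, any
two points of $S_0\times S_1$ satisfy
\[
 |\delta e_0|+|\delta e_1|
 \le C\bigl(|\delta\sigma|+\min\{|\delta t|,|\delta e_0|\}\bigr).
\]
\end{lemma}
\begin{proof}
Otherwise, take counterexamples converging to $(e_0^*,e_1^*)$ with
$C\to\infty$, and divide all differences by $|\delta e_0|+|\delta e_1|$.
A subsequence gives a nonzero tangent vector $(\dot e_0,\dot e_1)$. The
derivative of the extremal and its parameters in this direction is a solution
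$(\zeta,\dot t,\dot\sigma)$ of \eqref{eq:jacobi}. We have $\dot\sigma=0$, and
either $\dot t=0$ or $\dot e_0=0$.

By \eqref{eq:monotone}, $\dot p_i\cdot n_i^*=0$ and
$\dot p_i\cdot\dot n_i\ge-|\dot p_i|^2/\rho$. The first relation gives
\[
 \dot e_0=(\zeta(0)\nu,\zeta'(0)\nu),\qquad
 \dot e_1=(\zeta(L)\nu,-\zeta'(L)\nu),
\]
so $\zeta\not\equiv0$. Test \eqref{eq:jacobi} with $\zeta$ and use the second
relation and \eqref{eq:Q}:
\[
 Q(\zeta)+\dot t\int_0^L\zeta=[\zeta\zeta']_0^L
 \le\frac{\zeta(0)^2+\zeta(L)^2}\rho\le\frac12Q(\zeta).
\]
If $\dot e_0=0$, then $\zeta$ solves $\zeta''=V\zeta+\dot t$ with zero Cauchy
data, and $V\ge0$ implies $\dot t\zeta\ge0$. Thus $\dot t\int\zeta\ge0$ in both
cases. It follows that $Q(\zeta)=0$ and $\zeta\equiv0$, a contradiction.
\end{proof}

\subsection{Averaging over the data}
\begin{proof}[Completion of the proof of Theorem~\ref{thm:criterion}]
Fix $S_0,S_1$ so that both preceding lemmas apply and $|\sigma|\le1$ on
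$S_0\times S_1$. For $|\sigma|\le1$, define
\[
 S^\sigma\defeq\{e_0\in S_0:\sigma(e_0,e_1)=\sigma\text{ for some }e_1\in S_1\},
 \qquad H(\sigma)\defeq\int_{S^\sigma}\Phi_q(a)\dd\Hd.
\]
The set $\{(e_0,\sigma):e_0\in S^\sigma\}$ is compact, so $H$ is measurable.
For fixed $e_0$, Lemma~\ref{lem:dependence} shows that
$e_1\mapsto\sigma(e_0,e_1)$ is bi-Lipschitz. Since $\Hd(S_1)>0$,
\begin{equation}\label{eq:slices}
 |\{\sigma:e_0\in S^\sigma\}|\ge c_*>0\qquad(e_0\in S_0).
\end{equation}

Now fix $\sigma$ and write $v=v_{g_\sigma}$. By Lemma~\ref{lem:dependence},
$e_1$ is a Lipschitz function of $e_0\in S^\sigma$, and the level $t$ is a
bi-Lipschitz function of $e_0$. Denote its inverse by $e_0(t)$, $t\in T$.
Let $X(t,s)$ be the point at arclength $s$ on the corresponding level curve.
There is $s_0\in(0,1)$ such that this curve has constant curvature $t$ for
$0<s<s_0$. For almost every $t\in T$ and $T\ni\tilde t\to t$, therefore,
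\[
 |X(\tilde t,s)-X(t,s)|\le|\delta p_0|+Cs\bigl(|\delta n_0|+|\delta t|\bigr)
 \le C\bigl(a(e_0(t))+s+o(1)\bigr)|\delta t|.
\]
Lemmas~\ref{lem:minimality} and~\ref{lem:interior} give $v(X(t,s))=t$ on $T$.
At points of differentiability, it follows that
\begin{equation}\label{eq:lower}
 |\nabla v(X(t,s))|\ge\frac c{a(e_0(t))+s}.
\end{equation}
By \eqref{eq:coarea},
\[
 \int_\Omega|\nabla v|^q
 \ge c\int_T\int_0^{s_0}\bigl(a(e_0(t))+s\bigr)^{1-q}\dd s\dd t\ge cH(\sigma).
\]

If (c) held, $H$ would be finite on $[-1,1]$. We could then choose $R$ with
$|\{H>R\}|<c_*/2$. Tonelli's theorem, \eqref{eq:slices}, and \eqref{eq:bad}
would give
\[
 2R\ge\int_{\{H\le R\}}H(\sigma)\dd\sigma
 \ge\frac{c_*}2\int_{S_0}\Phi_q(a)\dd\Hd=\infty.
\]
Thus (c) fails whenever (d) fails.
\end{proof}

\begin{remark}[Lipschitz regularity]
For either class of data in Theorem~\ref{thm:criterion}, all minimizers are
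Lipschitz if and only if $1/J\in L^\infty_{\rm loc}(\Omega)$. Sufficiency
follows from \eqref{eq:pointwise} and \eqref{eq:coarea}, because $\Theta^\pm$
preserve null sets. If the condition fails, \eqref{eq:sweep} and \eqref{eq:aJ}
give a pair $e_0^*$ such that $a$ has essential infimum zero on each of its
neighborhoods. Build $g_\sigma$ at this pair. If all $v_{g_\sigma}$ were
Lipschitz, then $|\nabla v_{g_\sigma}|\le R$ would hold for some $R$ and all
$\sigma$ outside a set of measure less than $c_*/2$. For these $\sigma$,
\eqref{eq:lower} gives $a\ge c/R$ almost everywhere on $S^\sigma$. By
\eqref{eq:slices} and Tonelli's theorem, the same bound would hold on $S_0$,
a contradiction.
\end{remark}

\subsection{Conditions on the boundary curvature}
For $k\ge0$, set $\Psi_2(k)\defeq k\log(2+k)$ and $\Psi_q(k)\defeq k^{q-1}$
if $q>2$. Then $(1+k)\Phi_q(1/(1+k))$ is comparable to $1+\Psi_q(k)$. Below,
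$\Omega$ is represented locally as the region above a Lipschitz graph $h$.

\begin{corollary}[The curvature threshold]\label{cor:curvature}
Let $2\le q<\infty$.
\begin{enumerate}
\item[(i)] Suppose that every boundary point has a representation with
$h''\ge-k$ in distributions, where $k\ge0$ and $\Psi_q(k)\in L^1$. Then the
conditions of Theorem~\ref{thm:criterion} hold.
\item[(ii)] If these conditions hold and a representation $h$ is concave, then
$h''$ has no singular part and $\Psi_q(|h''|)\in L^1_{\rm loc}$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use condition (d) and work over a compact subinterval. In (i), $h'$ has
bounded variation and only upward jumps. Hence $h$ is differentiable wherever
a disc touches it from above, and a pair in $N_\rho$ is determined by its
abscissa. For two such abscissas $x<\tilde x$, the hypothesis and
\eqref{eq:disc}, applied to both pairs, give
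\[
 -\int_x^{\tilde x}k\le h'(\tilde x)-h'(x)\le C(\tilde x-x).
\]
Thus $|\delta e|\le C\int_x^{\tilde x}(1+k)$. The length measure on $N_\rho$ is
therefore at most $C(1+k)\dd x$, and $a\ge c/(1+k)$ at Lebesgue points of $k$.
This proves (d).

In (ii), the pairs in $N_\rho$ for small $\rho$ are given by all upward normals
of supporting lines. They form a curve with the bi-Lipschitz parameter
$\xi=x-h'(x)$, where the jumps of $h'$ are filled in. On this curve, $a$ is
comparable to $\mathrm dx/\mathrm d\xi$. A singular part of $h''$ would make $a$
vanish on a set of positive length, contrary to (d). Hence
$\mathrm d\xi=(1+|h''|)\dd x$, and (d) gives the stated integrability.
\end{proof}

In particular, a polygon satisfies \eqref{eq:criterion} exactly when it is
convex. For each $\gamma<1$, taking $-h''$ to be a Cantor measure with
$\gamma$-H\"older distribution function gives a $C^{1,\gamma}$ domain that
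violates \eqref{eq:criterion}. Finally, suppose that the boundary is $C^1$, and
smooth except at one point, near which
\[
 h''(x)=-|x|^{-1}\bigl|\log|x|\bigr|^{-\theta},\qquad\theta>1.
\]
No exterior disc touches this point, and \eqref{eq:criterion} holds exactly
when $\theta>2$.

\section{The semilinear control problem}
\label{sec:control}
Write $F(z)=f(z)+\beta|Dz|(\Omega)$ for $z\in\BV(\Omega)$. Minimization over
$\BV(\Omega)$ is called the \emph{relaxed problem}. Every $z\in\BV(\Omega)$ is an
$L^2$ limit of functions in $C^\infty(\overline\Omega)$ whose total variations
converge to $|Dz|(\Omega)$. Hence the relaxed problem and \eqref{eq:problem}
have the same infimum.

We take the following facts from
\cite[Propositions~6.1 and~6.3 and Appendix~A]{Antil}. The functional $f$ is of
class $C^2$ on $L^2(\Omega)$, and
\begin{equation}\label{eq:derivatives}
 f'(z)[w]=(\lambda+\alpha z,w)_{L^2},\qquad
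 f''(z)[w,w]=\alpha\norm w_{L^2}^2+\int_\Omega(1-6u\lambda)u_w^2.
\end{equation}
Here $\lambda,u_w\in H_0^1(\Omega)$ solve $(-\Delta+3u^2)\lambda=u-u_d$ and
$(-\Delta+3u^2)u_w=w$. The relaxed problem has a minimizer. Every minimizer is
\emph{stationary}, meaning that
\begin{equation}\label{eq:stationary}
 f'(z)[w-z]+\beta\bigl(|Dw|(\Omega)-|Dz|(\Omega)\bigr)\ge0
 \qquad(w\in\BV(\Omega)).
\end{equation}
By homogeneity of the total variation, \eqref{eq:stationary} is equivalent to
\begin{equation}\label{eq:frozen}
 z=\frac\beta\alpha\,v_g,\qquad g=-\frac\lambda\beta.
\end{equation}

\begin{proposition}[Admissibility of the adjoint]\label{prop:adjoint}
For all $z,u_d\in L^2(\Omega)$, the state is continuous on $\overline\Omega$ and
the adjoint satisfies Assumption~\ref{ass:data}.
\end{proposition}

Appendix~\ref{app:adjoint} contains the proof. For fixed $\tau>0$ and
$z\in H^1(\Omega)$, let $y(z)\in H^1(\Omega)$ minimize
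\[
 y\longmapsto f'(z)[y]+\frac1{2\tau}\norm{y-z}_{H^1}^2+\beta|Dy|(\Omega).
\]
The stationarity measure of \cite{Antil} is
$\chi(z)\defeq\norm{y(z)-z}_{H^1}/\tau$.

\begin{theorem}[Existence of $H^1$ controls]\label{thm:control}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. Every stationary control
is bounded and locally Lipschitz, and its gradient belongs to
$L^{2,\infty}(\Omega)$. Moreover, the following alternative holds.
\begin{enumerate}
\item[(i)] If $\log J\in L^1_{\rm loc}(\Omega)$, then, for all
$u_d\in L^2(\Omega)$ and $\alpha,\beta>0$, every stationary control belongs to
$H^1(\Omega)$ and \eqref{eq:problem} has a solution.
\item[(ii)] Otherwise, for every $\alpha>0$ and every sufficiently small
$\beta>0$, there is $u_d\in H_0^1(\Omega)\cap C(\overline\Omega)$ for which the
relaxed problem has a unique minimizer and \eqref{eq:problem} has none. For
these data, every sequence in $H^1(\Omega)$ with $F(z^j)\le F(0)$ and
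$\chi(z^j)\to0$ satisfies $\norm{\nabla z^j}_{L^2}\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first assertion and (i) follow from \eqref{eq:frozen},
Proposition~\ref{prop:adjoint}, Lemma~\ref{lem:interior}, and
Theorem~\ref{thm:gradient}.

In (ii), Theorem~\ref{thm:criterion} provides $g\in C_c^\infty(\Omega)$ with
$v_g\notin H^1(\Omega)$. Set
\[
 \bar z\defeq\frac\beta\alpha v_g,\qquad\bar u\defeq u(\bar z),\qquad
 u_d\defeq\bar u+\beta(-\Delta g+3\bar u^2g).
\]
Then $u_d\in H_0^1(\Omega)\cap C(\overline\Omega)$, and the adjoint at $\bar z$
is $-\beta g$. By \eqref{eq:frozen}, $\bar z$ is stationary.

Fix $\alpha$ and let $\beta\downarrow0$. Both $\norm{\bar z}_{L^2}$ and
$\norm{u_d}_{L^2}$ are $O(\beta)$. Hence some $L^2$ ball $\mathcal B$ about zero,
of radius $O(\beta)$, contains $\bar z$ and the sublevel set $\{F\le F(0)\}$.
On $\mathcal B$, the energy estimates give
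$\norm u_{H^1}+\norm\lambda_{H^1}\le C\beta$ and
$\norm{u_w}_{H^1}\le C\norm w_{L^2}$. By \eqref{eq:derivatives} and the embedding
$H^1\subset L^4$,
\[
 f''(z)[w,w]\ge(\alpha-C\beta^2)\norm w_{L^2}^2\qquad(z\in\mathcal B).
\]
For small $\beta$, the objective is therefore strictly convex on
$\mathcal B\cap\BV(\Omega)$. It follows that $\bar z$ is the only stationary
control in $\mathcal B$ and the only relaxed minimizer. Since
$\bar z\notin H^1(\Omega)$ and the two infima agree, \eqref{eq:problem} has no
solution.

Suppose that a sequence as in (ii) has a subsequence with gradients bounded in
$L^2$. It lies in $\mathcal B$, so a further subsequence converges to some
$z\in\mathcal B\cap H^1(\Omega)$, weakly in $H^1$ and strongly in $L^2$. The
points $y^j=y(z^j)$ satisfy $y^j-z^j\to0$ in $H^1$, and
\[
 f'(z^j)[w-y^j]+\frac1\tau(y^j-z^j,w-y^j)_{H^1}
 +\beta\bigl(|Dw|(\Omega)-|Dy^j|(\Omega)\bigr)\ge0
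\]
for $w\in H^1(\Omega)$. Lower semicontinuity gives \eqref{eq:stationary} for
these $w$, and approximation extends it to $\BV(\Omega)$. Thus $z=\bar z$, which
contradicts $z\in H^1(\Omega)$.
\end{proof}

Part (ii) applies to the trust-region method of \cite{Antil}, started at zero
with uniformly bounded model operators. That method does not increase $F$. By
\cite[Theorems~4.6 and~4.7]{Antil}, it stops after finitely many trials for each
positive tolerance, and it drives $\chi$ to zero when the stopping test is
omitted. For the data in (ii), the $H^1$ norms of the certified controls
therefore tend to infinity as the tolerance tends to zero. Such data exist on
the L-shaped domain, and on every other domain that violates
\eqref{eq:criterion}.

\appendix
\section{Regularity of the adjoint}
\label{app:adjoint}
\begin{proof}[Proof of Proposition~\ref{prop:adjoint}]
In two dimensions, $u$ and $\lambda$ belong to $L^r(\Omega)$ for every finite
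$r$. Their equations thus give $\Delta u,\Delta\lambda\in L^2(\Omega)$. On a
bounded planar domain with a uniform exterior cone condition, an $H_0^1$
function with Laplacian in $L^2$ belongs to $C^{0,\gamma}(\overline\Omega)$ for
some $\gamma\in(0,1)$ \cite[Theorem~8.29]{GT}. This applies to $u$ and $\lambda$.

Extend $\Delta\lambda$ by zero, and multiply its Newtonian potential by a smooth
cutoff equal to one near $\overline\Omega$. This gives $\lambda_1\in H^2(\R^2)$
with $\Delta\lambda_1=\Delta\lambda$ in $\Omega$. The difference
$\lambda_2=\lambda-\lambda_1$ is harmonic in $\Omega$ and belongs to
$C^{0,\gamma}(\overline\Omega)$. The interior gradient estimate for
$\lambda_2-\lambda_2(X)$ on $B(X,d(X))$ gives
$|\nabla\lambda_2(X)|\le Cd(X)^{\gamma-1}$.
\end{proof}

\end{document}
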